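# A Helly Theorem for Regret in Generalized Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which regret guarantees are attainable in $d$-dimensional generalized linear contextual bandits (GLBs). A guarantee is an arbitrary function $r$ that assigns a regret allowance to each parameter. Suppose $r$ can be met on every set of $d+1$ parameters by a policy that is told the set and the context distribution. We prove that one explicit algorithm then meets $\tilde O(d^2)\,r$ on all parameters, without knowing the distribution. This holds at every horizon and for all rates from logarithmic to linear. The number $d+1$ is optimal, and so is the factor $d^2$ up to logarithms. Up to the same factor, attainability is equivalent to an inequality about a single round. For convex problems two parameters suffice, which gives the minimax regret of every context distribution up to a factor polynomial in $d$ and $\log T$. A further theorem covers guarantees that depend on the unknown context distribution. As an application, no algorithm attains the logarithmic bound stated by Kim, Lee, and Paik (2023) under a margin condition.

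## 1 Introduction

In a GLB, a learner sees a context for each of $N$ arms, pulls one arm, and receives a reward whose mean is a known function of a linear predictor. Many guarantees are known for this model. The worst-case regret over $T$ rounds is $\tilde O(d\sqrt T)$ (Filippi et al. 2010), or $\tilde O(\sqrt{dT})$ with few arms (Li, Lu, and Zhou 2017; Bae and Lee 2026). Here $\tilde O$ hides logarithmic factors. Under margin and diversity conditions the regret can be polylogarithmic (Goldenshluger and Zeevi 2013; Bastani and Bayati 2020).

Kim, Lee, and Paik (2023) sought both kinds of guarantee from one algorithm. They used the Gram matrix of all arms, selected or not, in order to dispense with diversity of the optimal arms. They left open the lower bounds for their setting. Behind their work is a general question: **which combinations of regret guarantees can one algorithm deliver?**

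We answer it for arbitrary combinations. Helly's theorem says that finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ of them do. We show that regret guarantees behave in the same way, although policies are adaptive and act over $T$ rounds.

**Table 1: Characterizations of attainable regret.**

| Approach | Guarantees covered | Scope |
|---|---|---|
| Graves–Lai program (Hao et al. 2020) | Coefficient of $\log T$ | Finitely many contexts, $T\to\infty$ |
| Decision-estimation coefficient (Foster et al. 2023) | Worst case | General models, rates of about $\sqrt T$ or more |
| Pareto frontier (Lattimore 2015) | One allowance per optimal arm | No contexts |
| This work | Any allowance function | GLBs, any context distribution, any $T$ |

Our contributions are the following.

- We define a one-round index of $d+1$ parameters and show that it bounds the regret of every policy from below (Theorem 5.1). A deterministic algorithm matches it up to $\tilde O(d^2)$ (Theorem 5.2). Together these give the Helly theorem (Corollary 5.3).
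- We show that neither $d+1$ nor the exponent in $d^2$ can be reduced (Theorem 5.4).
- We show that two-point lower bounds are complete for convex problems (Theorem 5.6).
- We extend the Helly theorem to allowances that depend on the unknown context distribution (Theorem 5.7).
- We compute what the margin condition of Kim, Lee, and Paik (2023) permits (Proposition 5.8).

## 2 Generalized linear contextual bandit problem

In round $t$ the learner sees $\mathcal X_t=(X_{1,t},\dots,X_{N,t})$ and pulls an arm $a_t$. Write $x_t=X_{a_t,t}\in\mathbb R^d$. Given everything so far, the reward $Y_t$ has density
$$f_\xi(y)=\exp\{y\xi-b(\xi)\},\qquad \xi=x_t^\top\beta^*,$$
with respect to a fixed measure. Its mean is $\mu(\xi)$, where $\mu=b'$. The cumulative regret is
$$R(n)=\sum_{t\le n}\Big\{\max_i\mu(X_{i,t}^\top\beta^*)-\mu(x_t^\top\beta^*)\Big\}.$$

**Assumption 1 (Boundedness).** $\|X_{i,t}\|_2\le1$ and $\|\beta^*\|_2\le S$ for a known $S\ge1$.

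**Assumption 2 (Mean function).** $\mu'\le L$ on $\mathbb R$, and $\mu'\ge\kappa>0$ on $[-S,S]$.

**Assumption 3 (Contexts).** $\mathcal X_1,\mathcal X_2,\dots$ are independent draws from a distribution $P$. The arms within a round may be dependent.

Assumption 2 covers Gaussian rewards and all nondegenerate bounded families, including the logistic model. No eigenvalue, gap or margin condition is imposed. Throughout, $T\ge2$, and $c,C>0$ are constants that depend only on $S,L,\kappa$.

Let $\Theta$ be any nonempty subset of the ball of radius $S$. A *target* is any function $r:\Theta\to[1,\infty)$. For nonempty $F\subseteq\Theta$, define
$$\rho_n(F)=\inf_{\text{policies}}\ \sup_{\beta\in F}\frac{\mathbb E_{P,\beta}R(n)}{r(\beta)},\qquad \rho_n^{(m)}=\sup_{|F|\le m}\rho_n(F).$$
The policies may be randomized and may depend on $P,F,r,n$. Thus $\rho_T(\Theta)$ is the smallest attainable multiple of $r$. For $r\equiv1$ it is the minimax regret.

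## 3 Related works

Asymptotic instance optimality is described by the program of Graves and Lai (1997). Hao, Lattimore, and Szepesvári (2020) attain it with finitely many contexts, and Wagenmaker and Foster (2023) study the time needed to reach it. Hamidi and Bayati (2020) and Papini et al. (2021) give margin-based upper bounds, which become polylogarithmic under diversity conditions.

The closest general methods are the information ratio (Russo and Van Roy 2018) and the decision-estimation coefficient (Foster et al. 2021). Our index, like these, weighs one-round regret against information. The regret lower bound of Foster, Golowich, and Han (2023) requires the coefficient to exceed its radius, which restricts it to rates of about $\sqrt T$ or more. Our lower bound also averages a policy over time, as do theirs and that of Glasgow and Rakhlin (2023). It loses only a multiplicative factor, so it applies to small rates and unequal allowances.

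Pareto frontiers are known for particular families of guarantees (Lattimore 2015; Zhu and Nowak 2021; Marinov and Zimmert 2021). In estimation, Donoho and Liu (1991) showed that two-point problems determine the rates for linear functionals over convex classes. Theorem 5.6 is an analogue for regret. We know of no earlier characterization of arbitrary targets for linear or generalized linear bandits.

Several of our tools are standard. Summing squared confidence widths follows Abbasi-Yadkori, Pál, and Szepesvári (2011). Balancing many constraints by multiplicative weights follows Blackwell (1956) and Freund and Schapire (1999). Lee and Oh (2025) use an inverse-count bonus, which is the tabular form of our quadratic bonus.

## 4 Proposed methods

### 4.1 A one-round index

A *rule* $\pi$ is a randomized map from $\mathcal X=(X_1,\dots,X_N)\sim P$ to an arm. Let $X_\pi$ be the context it selects. Define
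$$g_\beta(\mathcal X,i)=\max_jX_j^\top\beta-X_i^\top\beta,\qquad w_F(x)=\max_{\beta,\beta'\in F}|x^\top(\beta-\beta')|.$$
We have $0\le g_\beta\le2S$, and the regret of a pull lies between $\kappa g_\beta$ and $Lg_\beta$. The cost of a rule and its information about a finite set $F$ are
$$G_\beta(\pi)=\mathbb E\,g_\beta(\mathcal X,\pi(\mathcal X)),\qquad I_F(\pi)=\mathbb E\,w_F(X_\pi)^2.$$
For real $n>0$, the *index* is
$$\Gamma_n(F)=\inf_\pi\frac{\max_{\beta\in F}G_\beta(\pi)/r(\beta)}{1/n+I_F(\pi)},\qquad \Gamma_n^{(m)}=\sup_{|F|\le m}\Gamma_n(F).\tag{1}$$
The denominator measures progress, since a round either uses up the horizon or helps to separate $F$. The index is large when every way of making progress is too expensive for some member of $F$. It is nondecreasing in $n$.

### 4.2 Regret-tilted algorithm

Cover the ball of radius $S$ by at most $(1+4ST)^d$ balls of radius $1/(2T)$. From each ball that meets $\Theta$, take a point of $\Theta$ at which $r$ is at most twice its infimum over that ball. Call the resulting set $\mathcal N$.

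Let $V_t=I_d+\sum_{s<t}x_sx_s^\top$. Let $\widehat\beta_t$ maximize the likelihood of the first $t-1$ rewards over the ball of radius $S$. For $\delta\in(0,1)$, set
$$\alpha=2S+1+\kappa^{-1}\sqrt{L\{d\log(1+T)+2\log(1/\delta)\}},\qquad w_t(x)=2\alpha\|x\|_{V_t^{-1}},$$
$$D=16\alpha^2d\log(1+T)+8\alpha^2\log(1/\delta).$$
Then $1\le D\le Cd^2\log^2(T/\delta)$.

> **Algorithm 1: Regret-tilted algorithm (`RT-GLM`)**
>
> **Input:** $\mathcal N,r,T,\delta$. Start with $\mathcal C_0=\mathcal N$, weights $u_1\equiv1$, and $A_0=0$. For $t=1,\dots,T$:
>
> 1. Set $\mathcal C_t=\{\beta\in\mathcal C_{t-1}:\|\beta-\widehat\beta_t\|_{V_t}\le\alpha\}$. Let $q_t$ be the distribution on $\mathcal C_t$ proportional to $u_t$, with $q_t=0$ if $\mathcal C_t$ is empty.
> 2. Set $\theta_t=\sum_\beta q_t(\beta)\beta/r(\beta)$ and $\gamma_t=A_{t-1}/(8D)$.
> 3. Pull $a_t\in\arg\max_i\{X_{i,t}^\top\theta_t+\gamma_tw_t(X_{i,t})^2\}$.
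> 4. Set $\ell_t(\beta)=g_\beta(\mathcal X_t,a_t)/r(\beta)$ and $\ell_t=\sum_\beta q_t(\beta)\ell_t(\beta)$.
> 5. Update $u_{t+1}(\beta)=u_t(\beta)\{1+\ell_t(\beta)/(2S)\}$ and $A_t=A_{t-1}+\ell_t$.

The contexts of unselected arms let the algorithm compute the cost it would have incurred under each candidate parameter. A candidate gains weight as its allowance is used up. Rewards serve only to remove candidates.

## 5 Regret analysis

### 5.1 The attainable targets

**Theorem 5.1 (Lower bound).** For every finite $F\subseteq\Theta$ and every integer $n\ge1$,
$$\rho_n(F)\ge\frac{c\,\Gamma_n(F)}{\log(2|F|)}.$$

**Theorem 5.2 (Regret of `RT-GLM`).** For every $P$ and $\beta^*\in\Theta$, with probability at least $1-3\delta$, simultaneously for all $n\le T$,
$$R(n)\le C\Big\{D\,\Gamma^{(d+1)}_{n/D}+d\log(T/\delta)\Big\}\,r(\beta^*).$$

Take $\delta=1/T$, so that the failure event adds at most $6LS$ to the expected regret. The two theorems then give our main result.

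**Corollary 5.3 (Helly theorem for regret).** For all $P,\Theta,r,T$,
$$\frac{c\,\Gamma_T^{(d+1)}}{\log(2d+2)}\le\rho_T^{(d+1)}\le\rho_T(\Theta)\le Cd^2\log^2T\,\big(1+\Gamma_T^{(d+1)}\big).$$
In particular,
$$\rho_T(\Theta)\le Cd^2\log^3(dT)\,\big(1+\rho_T^{(d+1)}\big).$$

Several distinctions therefore disappear up to this factor. The index does not involve $\mu$, so Gaussian and logistic rewards have the same attainable targets. Neither randomization nor knowledge of $P$ helps in meeting a given target. A target attainable in expectation is also attainable with high probability.

The proof of Theorem 5.2 uses only the conditional law of $\mathcal X_t$ given the past. If an adversary picks this law in each round from a family $\mathcal P$, the bound holds with the supremum of the index over $\mathcal P$. Up to the same factor, such an adversary is no stronger than the worst i.i.d. source in $\mathcal P$.

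As a check, take $r\equiv1$ and the rule that maximizes $\max_{\beta\in F}X_i^\top\beta$. It has $G_\beta\le\sqrt{I_F}$, so $\Gamma_n(F)\le\sqrt n/2$. Theorem 5.2 then recovers the rate $\tilde O(d\sqrt T)$.

**Theorem 5.4 (Sharpness).** Take $r\equiv1$.

(a) For all $d$ and $T$, there is a problem with $\rho_T^{(d)}=0$ and $\rho_T(\Theta)\ge c\sqrt T/\{d\log(2d+2)\}$.

(b) For all large $d$, there is a logistic problem with $S=7$ and $T\le d^{12}$ such that $\rho_T^{(d+1)}\le C\log d$ and $\rho_T(\Theta)\ge cd^2$.

The proof is in Appendix A.

### 5.2 Key derivations

To prove the lower bound, we turn an adaptive policy into a single rule. We weight each history by a soft minimum of its likelihoods. This weighting is dominated by the law under every member of $F$, and it loses mass only when information is collected.

*Proof of Theorem 5.1.* Fix a policy and $\beta_0\in F$, and write $\mathbb E_0$ for expectation under $\beta_0$. Put $p=\max\{1,\log|F|\}$ and
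$$\Lambda_t(\beta)=\prod_{s<t}\frac{f_{x_s^\top\beta}(Y_s)}{f_{x_s^\top\beta_0}(Y_s)},\qquad M_t=\Big(\sum_{\beta\in F}\Lambda_t(\beta)^{-p}\Big)^{-1/p}.$$
Then $M_1\ge1/e$, and $M_t\le\Lambda_t(\beta)$ for every $\beta\in F$.

**Step 1. The loss of mass.** If $Y\sim f_\xi$ and $v\in\mathbb R$, then Taylor's theorem gives
$$\log\mathbb E\Big(\frac{f_\xi(Y)}{f_{\xi-v}(Y)}\Big)^p=b(\xi+pv)-b(\xi)+p\{b(\xi-v)-b(\xi)\}\le Lp^2v^2.$$
The numbers $s_\beta=(M_t/\Lambda_t(\beta))^p$ sum to one, and
$$M_{t+1}=M_t\Big\{\sum_\beta s_\beta\Big(\frac{f_{x_t^\top\beta_0}(Y_t)}{f_{x_t^\top\beta}(Y_t)}\Big)^p\Big\}^{-1/p}.$$
Apply Jensen's inequality to $z\mapsto z^{-1/p}$, conditionally on everything before $Y_t$. The conditional mean of $M_{t+1}$ is at least
$$M_te^{-Lp\,w_F(x_t)^2}\ge M_t\{1-Lp\,w_F(x_t)^2\}.$$
Hence, for each $t\le n$,
$$\mathbb E_0M_t+Lp\sum_{s\le n}\mathbb E_0\big[M_sw_F(x_s)^2\big]\ge1/e.\tag{2}$$

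**Step 2. The averaged rule.** Let $\pi_t$ be the rule used in round $t$. It is determined by earlier rounds and the policy's random seed. Define
$$Z=\sum_{t\le n}\mathbb E_0M_t,\qquad \pi(i\mid\cdot)=Z^{-1}\sum_{t\le n}\mathbb E_0\big[M_t\,\pi_t(i\mid\cdot)\big].$$
Since $\mathcal X_t$ is independent of $(M_t,\pi_t)$, every nonnegative function $\varphi$ satisfies
$$\sum_{t\le n}\mathbb E_0[M_t\varphi(\mathcal X_t,a_t)]=Z\,\mathbb E\varphi(\mathcal X,\pi(\mathcal X)).$$
Averaging (2) over $t$ therefore gives $Z\{1/n+LpI_F(\pi)\}\ge1/e$. Also, for each $\beta\in F$,
$$\kappa ZG_\beta(\pi)\le\kappa\sum_{t\le n}\mathbb E_0[\Lambda_t(\beta)g_\beta(\mathcal X_t,a_t)]\le\mathbb E_{P,\beta}R(n).$$
Dividing these inequalities yields
$$\Gamma_n(F)\le\frac{e\max\{1,Lp\}}{\kappa}\max_{\beta\in F}\frac{\mathbb E_{P,\beta}R(n)}{r(\beta)}.\qquad\square$$

The next lemma passes from sets of $d+1$ parameters to arbitrary mixtures, with no loss.

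**Lemma 5.5.** Let $q$ be a distribution on a finite set $\mathcal C\subseteq\Theta$. Let $w\ge w_{\mathcal C}$ be bounded on the unit ball, and let $\gamma\ge\Gamma_n^{(d+1)}$. Put $\theta=\sum_\beta q(\beta)\beta/r(\beta)$. The rule $\pi$ that maximizes $X_i^\top\theta+\gamma w(X_i)^2$ satisfies
$$\sum_\beta q(\beta)\frac{G_\beta(\pi)}{r(\beta)}\le\gamma\Big\{\frac1n+\mathbb E\,w(X_\pi)^2\Big\}.$$

*Proof.* Let $J(\beta)=\mathbb E\max_iX_i^\top\beta$. For any rule $\pi'$,
$$H(\pi'):=\sum_\beta q(\beta)\frac{G_\beta(\pi')}{r(\beta)}=\sum_\beta q(\beta)\frac{J(\beta)}{r(\beta)}-\mathbb EX_{\pi'}^\top\theta.$$
Thus $\pi$ minimizes $H(\pi')-\gamma\mathbb Ew(X_{\pi'})^2$.

Consider the distributions $q'$ on $\mathcal C$ with $\sum_\beta q'(\beta)\beta/r(\beta)=\theta$. They form a nonempty polytope defined by nonnegativity and $d+1$ equations. The linear function $\sum_\beta q'(\beta)J(\beta)/r(\beta)$ is maximized at a vertex, whose support $F$ has at most $d+1$ points. Replacing $q$ by this vertex can only increase $H$. Hence
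$$H(\pi')\le\max_{\beta\in F}G_\beta(\pi')/r(\beta)\quad\text{for every }\pi'.$$

For any $\eta>0$, definition (1) now supplies a rule with $H(\pi')\le(\gamma+\eta)\{1/n+I_F(\pi')\}$. Since $w_F\le w$ and $I_F\le4S^2$,
$$H(\pi)-\gamma\mathbb Ew(X_\pi)^2\le\gamma/n+\eta(1/n+4S^2).$$
Let $\eta\to0$. $\square$

*Proof of Theorem 5.2.* Choose $\beta^\circ\in\mathcal N$ with $\|\beta^\circ-\beta^*\|_2\le1/T$ and $r(\beta^\circ)\le2r(\beta^*)$. Write $\mathbb E_t$ for expectation given the first $t-1$ rounds.

**Step 1. Confidence sets and widths.** By Lemma C.1, with probability at least $1-\delta$ we have $\|\widehat\beta_t-\beta^*\|_{V_t}\le\alpha-1$ for all $t\le T$. Since $\|\beta^\circ-\beta^*\|_{V_t}\le1$, the point $\beta^\circ$ is never removed.

We have $w_t(x_t)^2\le4\alpha^2$. Lemmas C.1 and C.2 therefore give, with probability at least $1-\delta$,
$$\sum_{t\le T}\mathbb E_tw_t(x_t)^2\le D.\tag{3}$$

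**Step 2. The weighted cost.** Fix $n\le T$ and put $\Gamma=\Gamma^{(d+1)}_{n/D}$. The sequence $\gamma_t$ is predictable and nondecreasing. The rounds with $\gamma_t<\Gamma$ form an initial segment, which contributes at most $8D\Gamma+2S$ to $A_n$. In every other round, Lemma 5.5 gives
$$\mathbb E_t\ell_t\le\gamma_t\{D/n+\mathbb E_tw_t(x_t)^2\}.$$
This is trivial if $\mathcal C_t$ is empty.

Apply Lemma C.2 to $\ell_t\mathbf 1\{\gamma_t\ge\Gamma\}$ with failure probability $\delta/T$. Using (3) and $\gamma_t\le A_n/(8D)$ for $t\le n$, we obtain
$$A_n\le8D\Gamma+2S\log(eT/\delta)+2\cdot\frac{A_n}{8D}\cdot2D.$$
Thus $A_n\le16D\Gamma+4S\log(eT/\delta)$. A union bound covers all $n\le T$.

**Step 3. The true cost.** The total weight of surviving candidates grows in round $t$ by a factor of at most $1+\ell_t/(2S)$. Hence $u_{n+1}(\beta^\circ)\le|\mathcal N|e^{A_n/(2S)}$. Since $\log(1+z)\ge z/2$ on $[0,1]$,
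$$\sum_{t\le n}\ell_t(\beta^\circ)\le2A_n+4S\log|\mathcal N|.$$
Finally, $|g_{\beta^*}-g_{\beta^\circ}|\le2/T$, so
$$R(n)\le L\,r(\beta^\circ)\Big\{32D\,\Gamma^{(d+1)}_{n/D}+8S\log(eT/\delta)+4S\log|\mathcal N|+2\Big\}.\tag{4}$$
This proves the theorem. $\square$

The proof of (4) applies to any finite $\mathcal N$ in the ball, any target on $\mathcal N$, and any $\beta^\circ\in\mathcal N$ within $1/T$ of $\beta^*$. The index need only be taken over subsets of $\mathcal N$.

### 5.3 Two parameters suffice for convex targets

**Theorem 5.6.** If $\Theta$ and $r$ are convex, then $\Gamma_n^{(d+1)}\le(d+1)\Gamma_n^{(2)}$. In particular, for convex $\Theta$ and every $P$,
$$c\,\Gamma_T^{(2)}\le\inf_{\text{policies}}\sup_{\beta\in\Theta}\mathbb E_{P,\beta}R(T)\le Cd^3\log^2T\,\big(1+\Gamma_T^{(2)}\big),$$
where, with $\Sigma(\pi)=\mathbb EX_\pi X_\pi^\top$,
$$\Gamma_T^{(2)}=\sup_{\beta,\beta'\in\Theta}\ \inf_\pi\ \frac{\max\{G_\beta(\pi),G_{\beta'}(\pi)\}}{1/T+\|\beta-\beta'\|_{\Sigma(\pi)}^2}.\tag{5}$$

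A convex problem thus has polylogarithmic minimax regret if and only if (5) is polylogarithmic. The Gram matrix in (5) belongs to the same rule whose cost appears in the numerator.

*Proof.* Fix $F$ with $|F|\le d+1$, a distribution $q$ on $F$, and $\gamma>\Gamma_n^{(2)}$. Put
$$s=\sum_\beta\frac{q(\beta)}{r(\beta)},\qquad\lambda_\beta=\frac{q(\beta)}{s\,r(\beta)},\qquad\bar\beta=\sum_\beta\lambda_\beta\beta.$$
Let $\bar\pi$ be greedy for $\bar\beta$. For every rule $\pi$,
$$\sum_\beta\lambda_\beta G_\beta(\pi)=G_{\bar\beta}(\pi)+\sum_\beta\lambda_\beta G_\beta(\bar\pi).\tag{6}$$

Let $\beta_1$ give the largest term in the last sum, and put $\lambda=\lambda_{\beta_1}$. Let $\beta_2$ be the barycenter of the remaining points, or $\beta_1$ if $\lambda=1$. The pair has barycenter $\bar\beta$, so identity (6) also holds for it. Comparing the two identities gives
$$\sum_\beta\lambda_\beta G_\beta(\pi)\le(d+1)\{\lambda G_{\beta_1}(\pi)+(1-\lambda)G_{\beta_2}(\pi)\}.$$

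By convexity, $\lambda r(\beta_1)+(1-\lambda)r(\beta_2)\le1/s$ and $I_{\{\beta_1,\beta_2\}}\le I_F$. Choose $\pi$ whose ratio in (1) for this pair is at most $\gamma$. Then
$$\sum_\beta q(\beta)G_\beta(\pi)/r(\beta)-(d+1)\gamma\{1/n+I_F(\pi)\}\le0.$$
The left side is bounded and is affine in each of $q$ and $\pi$. The minimax theorem over the simplex lets us exchange $\max_q$ and $\inf_\pi$. This gives $\Gamma_n(F)\le(d+1)\gamma$. The regret bounds follow from Theorem 5.1 and Corollary 5.3. $\square$

### 5.4 Targets that depend on the context distribution

A margin-based guarantee depends on $P$ as well as on $\beta$. If $P$ is known, the results above apply directly. If it is unknown, the learner does not even know its target. The Helly property still holds.

**Theorem 5.7.** Let $\mathcal I$ be any set of instances $(P,\beta)$, and let $r:\mathcal I\to[1,\infty)$. Suppose that for every union of $d+1$ closed balls of radius $T^{-2}$, some policy satisfies $\mathbb E_{P,\beta}R(T)\le r(P,\beta)$ on all instances in $\mathcal I$ whose parameter lies in that union. Then one policy satisfies
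$$\mathbb E_{P,\beta}R(T)\le Cd^6\log^5(dT)\,r(P,\beta)\qquad\text{for all }(P,\beta)\in\mathcal I.$$

No complexity bound on the family of context distributions is required. The proof is in Appendix B.

### 5.5 Regret under a margin condition

Say that $\beta$ has *margin constant* $h$ if, for every $s>0$, the two largest values of $X_i^\top\beta$ are within $s$ of each other with probability at most $hs$. Up to a change of constant, this is Assumption 6 of Kim, Lee, and Paik (2023).

**Proposition 5.8.** Let every $\beta\in\Theta$ have margin constant $h>0$. Let $r=r_0$ at one point $\beta_0$ and $r=r_1$ elsewhere, where $1\le r_0\le r_1$. Then
$$\Gamma_T^{(d+1)}\le4\Big(\frac{hT}{r_0^2r_1}\Big)^{1/3}.$$
There is a fixed example with $d=N=S=2$, $h=14$ and $\mathbb E\sum_iX_iX_i^\top\succ0$ in which
$$\max\{1,\Gamma_T^{(2)}\}\ge\Big(\frac{T}{256\,r_0^2r_1}\Big)^{1/3}.$$

*Proof.* **Step 1. Upper bound.** Given $F$, let $\bar\beta=\beta_0$ if $\beta_0\in F$, and let $\bar\beta$ be any member of $F$ otherwise. Let $x^+$ be the context maximizing $\max_{\beta\in F}X_i^\top\beta$. Pull it if $w_F(x^+)>s$. Otherwise act greedily for $\bar\beta$. Write $w$ for the value of $w_F$ at the pulled context.

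In the first case, $g_\beta\le w\le w^2/s$ for all $\beta\in F$. In the second case, $g_{\bar\beta}=0$ and $g_\beta\le s+w$, so either $g_\beta\le2s$ or $g_\beta\le2w^2/s$. The margin condition gives
$$G_{\bar\beta}\le I_F/s,\qquad G_\beta\le4hs^2+2I_F/s.$$
The ratio in (1) is therefore at most $\max\{4hs^2T/r_1,\ 2/(sr_0)\}$. Take $s=\{r_1/(hTr_0)\}^{1/3}$.

**Step 2. The example.** Let $U$ be uniform on $[0,1]$, and set
$$X_1=\tfrac12(1,0),\qquad X_2=\tfrac12(1-U,\sqrt U),\qquad\beta_\epsilon=(1,\epsilon)\quad(0\le\epsilon\le1).$$
The two predictors differ by $|U-\epsilon\sqrt U|/2$. Suppose this is at most $s$. If $\sqrt U\le\epsilon/2$, then $U\le2s$. Otherwise $|U-\epsilon^2|\le6s$. Hence $h=14$ is valid for every $\epsilon$.

For $F=\{\beta_0,\beta_\epsilon\}$, every rule satisfies
$$I_F=\frac{\epsilon^2}{2}G_{\beta_0},\qquad G_{\beta_0}+G_{\beta_\epsilon}\ge\frac12\mathbb E\big[U\mathbf 1\{U\le\epsilon^2/4\}\big]=\frac{\epsilon^4}{64}.$$
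Take $\gamma>\max\{1,\Gamma_T^{(2)}\}$ and $\epsilon^2=1/(\gamma r_0)$. A rule with ratio at most $\gamma$ has $I_F\le(1/T+I_F)/2$, so $I_F\le1/T$. It follows that $\epsilon^4/64\le4\gamma r_1/T$, which is $\gamma^3\ge T/(256r_0^2r_1)$. $\square$

With logistic rewards, this family satisfies all six assumptions of Kim, Lee, and Paik (2023) with common constants. Their margin theorem with $\delta=1/T$ would give expected regret $O(\log^2T)$ uniformly over it. Taking $r_0=r_1=1$ and applying Theorem 5.1 shows that every policy has worst-case regret $\Omega(T^{1/3})$ on this family. That theorem therefore cannot hold as stated. Their appendix itself gives a counterexample to a martingale truncation lemma used in their proofs. For linear rewards, an upper bound of order $\tilde O(T^{1/3})$ already follows from Hamidi and Bayati (2020).

## A Proof of Theorem 5.4

### A.1 Part (a)

Let the arms be fixed unit vectors $v_0,\dots,v_d$ with $v_i^\top v_j=-1/d$ for $i\ne j$. Let $\Theta$ consist of the points $\beta_j=-v_j/\sqrt T$. Under $\beta_j$, every arm except $j$ is optimal. Any $d$ parameters therefore share an optimal arm, and $\rho_T^{(d)}=0$.

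Every rule pulls some arm with probability at least $1/(d+1)$. Hence $\max_jG_{\beta_j}\ge1/(d\sqrt T)$, while $I_\Theta\le4/T$. Thus $\Gamma_T(\Theta)\ge\sqrt T/(5d)$, and Theorem 5.1 applies. $\square$

### A.2 Part (b)

In this construction one arm is slightly worse than the best, and its identity is a random function of a codeword. On a small set of parameters, checking two codewords reveals a safe arm. On the whole set, the learner must collect information of order $d$ about the codeword.

**Step 1. Construction.** Put $k=\lfloor(d-1)/2\rfloor$, $T=k^{12}$ and $\epsilon=k^{-8}$. Work in $\mathbb R\times\mathbb R^k\times\mathbb R^k$, adding a zero coordinate if $d$ is even. Let $\mathcal U$ be a $0.1$-net of the unit sphere of $\mathbb R^k$ with $|\mathcal U|\le21^k$. The arms are fixed. They are the *probes* $(0,u,0)$ for $u\in\mathcal U$, and the *label arms* $\frac12(1,0,e_j)$ for $j\le k$.

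Let $a>0$ be a small absolute constant and $M=\lceil e^{ak}\rceil$. For $l\le M$, independently draw $z_l$ from the Gaussian law $N(0,I_k/k)$ and a uniform label $j_l\in\{1,\dots,k\}$. Let $\Theta$ consist of the points
$$\beta_l=(6,\ z_l,\ -\epsilon e_{j_l}).$$
For small $a$, Gaussian concentration and a union bound show that, with probability tending to one,
$$0.9\le\|z_l\|_2\le1.1,\qquad|z_l^\top z_{l'}|\le0.1\quad(l\ne l').\tag{7}$$
Under $\beta_l$, each probe has regret at least $0.2$. Label arm $j_l$ has regret at least $\epsilon/50$, and all other label arms are optimal.

**Step 2. Small sets.** If $|F|\le d+1<3k$, some label $j$ is carried by at most two members of $F$. For each such member $l$, choose $u\in\mathcal U$ within $0.1$ of $z_l/\|z_l\|_2$. By (7), $u^\top z_l\ge0.81$, while $u^\top z_{l'}\le0.23$ for all $l'\ne l$.

Thus $C\log T$ probes decide whether the true label is $j$, with error probability at most $1/T$. If it is, pull another label arm from then on. Otherwise pull arm $j$. This gives $\rho_T(F)\le C\log d$.

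**Step 3. A uniform property of the code.** We use a soft-covering argument in the manner of Cuff (2016). Put $n=\lfloor ak^2/4\rfloor$ and $\lambda=e^{ak/4}$. A *record* $\omega$ is a sequence of at most $n$ pairs $(u,y)\in\mathcal U\times\{0,1\}$. There are $e^{O(k^3)}$ records. With $\mathbb E_z$ denoting the Gaussian average, define
$$p_z(\omega)=\prod_{(u,y)\text{ in }\omega}f_{u^\top z}(y),\qquad\bar p(\omega)=\mathbb E_zp_z(\omega),$$
$$\psi_\omega(z)=\frac{p_z(\omega)}{\bar p(\omega)}\,\mathbf 1\Big\{\frac{p_z(\omega)}{\bar p(\omega)}\le\lambda\Big\}.$$
Apply Hoeffding's inequality to the variables $\mathbf 1\{j_l=j\}\psi_\omega(z_l)\in[0,\lambda]$. Except with probability $\exp\{-M/(8k^2\lambda^2)\}$,
$$\frac1M\sum_l\mathbf 1\{j_l=j\}\,p_{z_l}(\omega)\ge\frac{\bar p(\omega)}k\Big(\mathbb E_z\psi_\omega-\frac14\Big).\tag{8}$$
This failure probability is doubly exponentially small in $k$. We can therefore fix a code satisfying (7), and satisfying (8) for all $\omega$ and $j$.

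**Step 4. The whole set.** Fix any policy. First change the model so that every label arm has predictor $3$. By Pinsker's inequality, this changes the law of the run by at most $\epsilon\sqrt T=k^{-2}$ in total variation. Draw the policy's seed and the label-arm rewards in advance, and condition on them.

Run the policy until round $T$ or until it requests an $(n+1)$st probe. Call the latter event $E$. The final record $\omega$ determines whether $E$ occurs. Off $E$, it also determines the most frequently pulled label $\hat\jmath$. Each possible final record has probability $p_z(\omega)$ under $z$.

Suppose for the moment that $z$ is Gaussian. Every negative log-posterior has Hessian at least $kI_k$. By the inequality of Brascamp and Lieb (1976), such a density has covariance at most $I_k/k$. Since $\mathrm{KL}(f_\xi\|f_{\xi'})\le(\xi-\xi')^2/8$, each probe gives at most $1/(8k)$ nats of mutual information about $z$.

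Hence $\log\{p_z(\omega)/\bar p(\omega)\}$ has mean at most $n/(8k)$. Its negative part has mean at most $1/e$, because $x\log(1/x)\le1/e$. For large $k$, Markov's inequality gives
$$\sum_{\text{final }\omega}\bar p(\omega)\,\mathbb E_z\psi_\omega\ge1-\frac{n/(8k)+1}{ak/4}\ge\frac34.$$

Now draw $l$ uniformly from the code. For records in $E$, sum (8) over all $j$. For the other records, take $j=\hat\jmath$ and multiply (8) by $k$. Adding over records yields
$$\mathbb P(E)+k\,\mathbb P(E^c,\ \hat\jmath=j_l)\ge\tfrac12.$$
Remove the conditioning and return to the true model. The left side remains at least $1/2-(k+1)k^{-2}\ge1/4$.

On $E$ the regret is at least $0.2n$. On the second event it is at least $\epsilon(T-n)/(50k)\ge k^3/100$. The expected regret, averaged over $l$, is therefore at least $\frac14\min\{0.2n,\ k^2/100\}\ge cd^2$. $\square$

## B Proof of Theorem 5.7

We estimate a target by evaluating the assumed policies on past contexts, and give this estimate to Algorithm 1.

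**Step 1. Reference policies.** Let $\mathcal N$ be a $T^{-2}$-net of the ball of radius $S$, with $|\mathcal N|\le(1+2ST^2)^d$. For each $F\subseteq\mathcal N$ with $|F|\le d+1$, let $\mathcal A_F$ be the assumed policy for the balls centered on $F$.

Fix the true instance $(P,\beta^*)$ and a point $\beta^\circ\in\mathcal N$ within $T^{-2}$ of $\beta^*$. By Pinsker's inequality, the expected regret of any policy is $CT^{3/2}$-Lipschitz in the parameter. Hence, whenever $\beta^\circ\in F$, the policy $\mathcal A_F$ satisfies
$$\mathbb E_{P,\beta^\circ}R(T)\le r(P,\beta^*)+C.\tag{9}$$

For $\beta\in F$, let $Z_t^{F,\beta}$ be the expected regret of $\mathcal A_F$ under $\beta$ in its first $t$ rounds, given their contexts. This is a known function of the contexts and does not involve $P$. Its increments in $t$ lie in $[0,2LS]$.

**Step 2. Estimating the target.** Put $\varepsilon=1/(8d+8)$. Choose a multiple $K\le Cd^3\log T$ of $8d+8$ such that
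$$2(d+1)|\mathcal N|^{d+1}e^{-\varepsilon K/6}\le1/T.$$
Play arbitrarily for $K$ rounds. For $n=1,2,4,\dots$, let rounds $Kn+1,\dots,2Kn$ form an epoch, stopping at $T$.

At the start of an epoch, split the past contexts into $K$ blocks of length $n$. Evaluate $Z_n^{F,\beta}$ on each block, and let $z^{F,\beta}$ be the $(\varepsilon K)$th largest value. With probability at least $1-1/T$, for all $F$ and $\beta\in F$, a fresh copy of $Z_n^{F,\beta}$ satisfies
$$\mathbb P\big(Z_n^{F,\beta}>z^{F,\beta}\big)\le2\varepsilon,\qquad z^{F,\beta}\le\frac2\varepsilon\,\mathbb EZ_n^{F,\beta}.\tag{10}$$
Indeed, a block reaches the $(1-2\varepsilon)$-quantile with probability at least $2\varepsilon$. It exceeds $2/\varepsilon$ times the mean with probability at most $\varepsilon/2$. Chernoff's bound for these two counts and a union bound give (10).

Define
$$\hat r(\beta)=1+\max_{F\ni\beta}z^{F,\beta}.$$
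During the epoch, run a new copy of Algorithm 1 with inputs $(\mathcal N,\hat r,T,1/T)$. Condition on the past and assume (10). By (9),
$$\hat r(\beta^\circ)\le Cd\,r(P,\beta^*).$$

**Step 3. The estimated target is attainable on small sets.** Fix $F$. Consider the policy that runs $\mathcal A_F$ and restarts it after $n$ rounds, or after any earlier round in which $Z_t^{F,\beta}>\hat r(\beta)$ for some $\beta\in F$.

The restart time depends only on contexts. Each run therefore has expected regret at most $\hat r(\beta)+2LS$ under $\beta\in F$. By (10), a run lasts $n$ rounds with probability at least $3/4$. The expected number of runs needed to complete $K$ full runs is thus at most $4K/3$.

Wald's identity gives $\rho_{Kn}(F)\le CK$ for the target $\hat r$. By Theorem 5.1, the index of $\hat r$ over $\mathcal N$ satisfies
$$\Gamma_{Kn}^{(d+1)}\le CK\log(2d+2).$$

**Step 4. Summing over epochs.** By (4), the expected regret of an epoch is at most
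$$Cd^2\log^2T\cdot K\log(2d+2)\cdot d\,r(P,\beta^*).$$
Failure events add at most $C$ per epoch. There are at most $1+\log_2T$ epochs, and the first $K$ rounds cost at most $2LSK$. Substituting the bound on $K$ proves the theorem. $\square$

## C Technical lemmas

**Lemma C.1.** Always, $\sum_{t\le T}\|x_t\|_{V_t^{-1}}^2\le2d\log(1+T)$. With probability at least $1-\delta$, $\|\widehat\beta_t-\beta^*\|_{V_t}\le\alpha-1$ for all $t\le T$.

*Proof.* The first claim is Lemma 11 of Abbasi-Yadkori, Pál, and Szepesvári (2011).

Since $b''\le L$, the noise $\eta_s=Y_s-\mu(x_s^\top\beta^*)$ is conditionally $\sqrt L$-sub-Gaussian. Their Theorem 1 gives, with probability at least $1-\delta$ and for all $t\le T$,
$$\Big\|\sum_{s<t}\eta_sx_s\Big\|_{V_t^{-1}}^2\le L\{d\log(1+T)+2\log(1/\delta)\}.$$
Put $v=\widehat\beta_t-\beta^*$. First-order optimality over the ball gives $\kappa\sum_{s<t}(x_s^\top v)^2\le\sum_{s<t}\eta_sx_s^\top v$. Also $\|v\|_2^2\le2S\|v\|_{V_t}$. Therefore
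$$\|v\|_{V_t}\le2S+\kappa^{-1}\Big\|\sum_{s<t}\eta_sx_s\Big\|_{V_t^{-1}}\le\alpha-1.\qquad\square$$

**Lemma C.2.** Let $\zeta_1,\dots,\zeta_n\in[0,B]$ be adapted, with conditional means $\bar\zeta_t$. Each of the following holds with probability at least $1-\delta$:
$$\sum_t\zeta_t\le2\sum_t\bar\zeta_t+B\log\frac1\delta,\qquad\sum_t\bar\zeta_t\le2\sum_t\zeta_t+2B\log\frac1\delta.$$

*Proof.* On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\exp\{\sum_t(\zeta_t-2\bar\zeta_t)/B\}$ and $\exp\{\sum_t(\bar\zeta_t/2-\zeta_t)/B\}$ have mean at most one. Apply Markov's inequality. $\square$

## D Limitations

1. The characterization holds up to factors polynomial in $d$ and $\log T$, with constants depending on $S,L,\kappa$. It does not distinguish $\sqrt{dT}$ from $d\sqrt T$, or $\log T$ from $\log^2T$.
2. The example in Theorem 5.4(b) has exponentially many arms. We do not know whether the factor $d^2$ can be reduced for small $N$. We do not claim that the exponents of $d$ in Theorems 5.6 and 5.7 are optimal.
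3. Algorithm 1 stores $T^{O(d)}$ weights, so it is efficient only in fixed dimension. Theorem 5.7 is an existence result that uses the assumed policies as subroutines.
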